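\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\fro}[1]{\|#1\|_{F}}
\newcommand{\nuc}[1]{\|#1\|_{\mathrm{nuc}}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf Individualized Rank Aggregation when\\ Every User Has an Unknown Choice Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative ranking, a low-rank matrix of user scores is estimated from pairwise comparisons. Lu and Negahban proved that $n$ comparisons give squared error of order $rd\log d/n$ for a matrix of rank $r$ and dimension $d$, provided that all users follow the Bradley--Terry--Luce model. We allow each user to have her own unknown, increasing, bi-Lipschitz link between score differences and choice probabilities. A polynomial-time estimator then recovers the scores, up to each user's unit of measurement, with squared error of order $rd/n+w^2$. Here $w$ is the distance of the users' score distributions from regular continuous distributions. It is negligible in natural factor models, and users whose links are known do not contribute to it. We prove that both terms are necessary. Thus one unknown function per user can be accommodated at the minimax rate of the parametric model.
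\end{abstract}

\section{Introduction}

People who cannot agree on what a four-star rating means can still say which of two films they liked better. This is a main reason for building recommendations on comparisons. Since tastes differ, one wants a separate ranking for every user. Since each user makes few comparisons, one must share information between users, usually by assuming that the matrix of scores is close to having low rank.

Lu and Negahban~\cite{LN} gave the first error bound for this problem. For $d_1$ users, $d_2$ items, $d=(d_1+d_2)/2$ and $n<d^2\log d$ uniformly sampled comparisons, their nuclear norm regularized likelihood estimator satisfies
\begin{equation}\label{eq:LN}
\fro{\widehat\Theta-\Theta^*}^2\le C_\alpha\Big(\frac{rd\log d}{n}+\sqrt{\frac{rd\log d}{n}}\sum_{j>r}\sigma_j(\Theta^*)\Big)
\end{equation}
with probability at least $1-2/d^2$, where $\alpha$ bounds the scores. Their theorem assumes the Bradley--Terry--Luce (BTL) model: every user turns a score difference into a choice probability through the logistic function. So although users need not share a rating scale, they must all share one known response curve.

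We remove this assumption by giving every user her own unknown curve, or \emph{link}. One might expect this to be expensive. A user makes only about $n/d_1$ comparisons, and regression on a Lipschitz function with that many observations has squared error of order $(d_1/n)^{2/3}$ \cite{Tsy}. We show that this error need not be passed on to the scores.

\paragraph{Past Work}
The theory following \cite{LN} includes excess risk bounds \cite{Park}, extensions to rankings, choices and nonuniform sampling with lower bounds that match up to logarithms \cite{OTX,NOTX}, and entrywise bounds and inference \cite{FKZ,LSS}. These papers take the link as known. For noisy matrix completion, Liu and Weng~\cite{LW} removed the logarithm from bounds like \eqref{eq:LN}.

The closest work on unknown links concerns ratings. Koyejo, Acharyya and Ghosh~\cite{KAG} fit one monotone transformation per user, without error bounds. Katz-Samuels and Scott~\cite{KSc} prove consistency of a nearest neighbor ranking method under such transformations. Ganti, Balzano and Willett~\cite{GBW} alternate between fitting a single monotone link and taking a low-rank gradient step. Their error bound contains a term $\sqrt{r/\min(d_1,d_2)}$ that does not decrease with $n$. Yamasaki~\cite{Yam} uses a similar alternation for a single ranking from comparisons.

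This alternation, which we also use, comes from the Isotron algorithm for single-index models \cite{KS,KKKS}. Its bi-Lipschitz form is studied in \cite{ZWDD,HTY}. For a sparse index and a general design, Dai et al.~\cite{DSBR} obtain squared error of order $n^{-2/3}$, up to logarithms. Parametric rates are known for Gaussian designs \cite{PVY}. Balabdaoui, Groeneboom and Hendrickx~\cite{BGH} obtain them asymptotically, in fixed dimension, by combining a monotone fit with a score equation. All of these results have one link. We know of no earlier bound of order $rd/n$ with an unknown link for every row.

\paragraph{Our contributions}
Theorem~\ref{thm:main} extends \eqref{eq:LN} to any number of users with unknown links. It also removes the logarithms and the upper limit on $n$, removes a factor $\sqrt r$ from the second term, and allows unknown nonuniform sampling. Theorem~\ref{thm:lower} shows that the resulting rate is minimax optimal.

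The main step shows that a crude fit of a user's link still gives an update of her scores that is accurate at the parametric level. As in \cite{BGH}, we split the update according to a conditional expectation given the index. Two properties of comparisons make this work for a user who has seen only a tiny fraction of the items. Averaging over the opponent makes the conditional expectation Lipschitz, whatever the direction of the error. Moreover, the additivity of score differences rules out nonlinear distortions of the scores.

Section~\ref{sec:model} describes the model and Section~\ref{sec:est} the estimator. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\paragraph{Notation:}
We write $[m]=\{1,\dots,m\}$ and $\ip AB=\tr(A^TB)$. The Frobenius, nuclear and operator norms are $\fro\cdot$, $\nuc\cdot$ and $\op\cdot$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. Singular values $\sigma_j$ are in decreasing order. On $\R^{d_2}$ we use the normalized inner product $\langle a,a'\rangle=d_2^{-1}\sum_ja_ja'_j$, with norm $|a|$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. A function has \emph{slopes in} an interval if all its difference quotients lie in that interval. The constants $c,C$, and those hidden in $\lesssim$, depend only on the model parameters $\alpha,\kappa,L,\beta$ below.

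\section{Problem Statement and Model}\label{sec:model}

\subsection{Data and Observation Model}

The \emph{score vectors} of a matrix $\Theta\in\R^{d_1\times d_2}$ are the rows $v_1,\dots,v_{d_1}$ of $\sqrt{d_1d_2}\,\Theta$. Thus $\fro\Theta^2=d_1^{-1}\sum_k|v_k|^2$. The true matrix $\Theta^*$ has score vectors $u_k$ and, as in \cite{LN}, belongs to
\[
\Omega=\big\{\Theta:\ \|\Theta\|_\infty\le\alpha/\sqrt{d_1d_2},\ \text{ every row of $\Theta$ sums to zero}\big\}.
\]

We observe $n$ independent comparisons. In each, a user $k$ is drawn with probability $\pi_k$, and two items $l,j$ are drawn independently from a distribution $(\pi_{k,j})_{j\in[d_2]}$. These probabilities are unknown. We assume that all $d_1\pi_k$ and $d_2\pi_{k,j}$ lie in $[1/\beta,\beta]$ for some $\beta\ge1$. Put $X=\sqrt{d_1d_2}\,e_k(e_l-e_j)^T$. The response $y\in\{0,1\}$ equals one when $l$ is preferred, and
\begin{equation}\label{eq:model}
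\Prob(y=1\mid k,l,j)=F_k\big(\ip{\Theta^*}{X}\big)=F_k(u_{k,l}-u_{k,j}).
\end{equation}
Each link $F_k:[-2\alpha,2\alpha]\to[0,1]$ has slopes in $[\kappa,L]$, where $\kappa>0$. For the proofs we extend it linearly to $\R$ with slope $\kappa$.

For users in a given set $\U\subseteq[d_1]$ the links are unknown and need not be related to each other. For the remaining users they are known. The case of main interest is $\U=[d_1]$. The model of \cite{LN} is the case of $\U=\emptyset$, logistic links and uniform sampling. An unknown link absorbs the scale of the scores, so we normalize $|u_k|=1$ for $k\in\U$. Rescaling rows does not change the rank.

Call a probability density $f$ on $\R$ \emph{regular} if it has total variation at most $\beta$, vanishes outside a bounded open interval $I$, and is locally Lipschitz on $I$ with
\begin{equation}\label{eq:regular}
f(t)\ge\big(\varrho(t)/\beta\big)^\beta,\qquad |f'(t)|\le\beta/\varrho(t)\ \text{ a.e.},\qquad\text{where }\varrho(t)=\operatorname{dist}(t,\R\setminus I).
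\end{equation}
These conditions imply $f\le\beta$ and $1/\beta\le|I|\le3\beta$, where $|I|$ is the length of $I$. For each $k\in\U$ fix any regular density $f_k$. Let $w_k$ be the quadratic Wasserstein distance between $f_k$ and the law of $u_{k,l}$ when $l$ is drawn from $\pi_{k,\cdot}$. Put $w_k=0$ for $k\notin\U$, and define
\[
w^2=\frac1{d_1}\sum_{k=1}^{d_1}w_k^2,\qquad \tau_r=\sum_{j>r}\sigma_j(\Theta^*).
\]

\paragraph{Discussion of assumptions:}
The slope bounds hold for the BTL and Thurstone models, and for every link whose derivative is continuous and positive. We require neither differentiability nor symmetry, so a user may favor the item shown first. There is no condition on the singular vectors or the condition number of $\Theta^*$.

The quantity $w$ is defined for every $\Theta^*$, and the estimator uses neither $w$ nor the densities $f_k$. It is small when users' scores fill out intervals. For example, under uniform sampling, equally spaced scores in any order have $w_k=O(1/d_2)$.

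For a factor model, fix $r$ and keep uniform sampling. Draw item features independently and uniformly from a convex body in $\R^r$, and let each user's scores be a nonzero linear function of the features, centered and normalized. By Brunn's theorem, each one-dimensional marginal $f$ of the body has $f^{1/r}$ concave on its support. Hence $f$ is unimodal, $f\ge(\varrho/|I|)^r\sup f$ and $|f'|\le rf/\varrho$. At unit variance it is therefore regular, with $\beta$ depending only on $r$. If $H$ is its distribution function, the empirical law of $d_2$ draws has expected squared Wasserstein distance at most $\frac2{d_2+1}\int_I H(1-H)/f$ from $f$ \cite[Theorem~5.1]{BL}. By unimodality the integral is at most $|I|^2$. Centering and normalizing at most double the distance, so $\E w^2=O(1/d_2)$. This is $O(d/n)$ whenever $n\le d_1d_2$.

\section{Estimation Procedure}\label{sec:est}

The estimator takes $O(\log n)$ proximal gradient steps and refits the links before each one. It uses tuning constants $b,\mu,\eta>0$ and $\gamma\in(0,1)$, with $3\beta^2b<1$. Let $B=2\beta(1+8L\alpha)$, and let $\mathcal G$ be the convex set of functions on $\R$ with slopes in $[\kappa/2,2L]$. It matters that this range is strictly wider than $[\kappa,L]$.

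A \emph{round} starts from a matrix $\Theta\in\Omega$ with score vectors $v_k$. It uses an integer $q\ge2d$ and two fresh batches of $N$ comparisons each.

\begin{enumerate}
\item \emph{Fit the links.} For $k\in\U$, let $G_k\in\mathcal G$ minimize $\sum_i(y_i-G(\ip\Theta{X^{(i)}}))^2$, the sum being over the comparisons of user $k$ in the first batch. If there are none, take $G_k(t)=\kappa t$. For $k\notin\U$ take $G_k=F_k$.

\item \emph{Downweight extreme opponents.} Let $[t]_0^1$ denote $t$ clipped to $[0,1]$. For $k\in\U$, choose $t_-,t_+$ so that each of the two ramps
\[
t\mapsto[(t-t_-)/b]_0^1,\qquad t\mapsto[(t_+-t)/b]_0^1
\]
has average $1-3\beta^2b$ over the entries of $v_k$. This is possible by continuity. Let $\omega_k$ be the minimum of the two ramps. For $k\notin\U$ take $\omega_k\equiv1$.

\item \emph{Form the update.} Let $\Gamma$ be the average, over the comparisons $(k,l,j,y)$ in the second batch, of
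\begin{equation}\label{eq:summand}
\sqrt{d_1d_2}\,\big(y-G_k(v_{k,l}-v_{k,j})\big)\,e_k\big(\omega_k(v_{k,j})e_l-\omega_k(v_{k,l})e_j\big)^T.
\end{equation}
Let $v_k^\circ=v_k/|v_k|$, or any unit vector if $v_k=0$. Let $\Xi$ have score vectors $\xi_k=v_k^\circ-v_k$ for $k\in\U$ and $\xi_k=0$ otherwise. This term restores the normalization.

\item \emph{Pool across users.} With $\lambda=30B\eta\sqrt{q/N}$, return
\begin{equation}\label{eq:prox}
\Theta^+=\prox\big(\Theta+\eta(\Gamma+\mu\Xi)\big),\qquad
\prox(Y)=\argmin_{A\in\Omega}\ \tfrac12\fro{A-Y}^2+\lambda\nuc A .
\end{equation}
\end{enumerate}

Put $N_s=\lfloor(1-\gamma)\gamma^sn/2\rfloor$ and $q_s=2d+s$. Starting from the zero matrix, run one round with $(N,q)=(N_s,q_s)$ for each integer $s\ge0$ with $N_s\ge1$, in \emph{decreasing} order of $s$. The final matrix is $\widehat\Theta$. At most $n$ comparisons are used. Step~1 is a quadratic program in the fitted values, followed by linear interpolation, and Step~4 is a convex program of polynomial size. The rank is not an input.

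\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
There are tuning constants $b,\mu,\eta,\gamma$ and a constant $C$, all depending only on $\alpha,\kappa,L,\beta$, with the following property. Under model \eqref{eq:model}, for every $n$ and every $\U\subseteq[d_1]$, with probability at least $1-7e^{-2d}$,
\[
\fro{\widehat\Theta-\Theta^*}^2\le C\Big(\frac{rd}{n}+\sqrt{\frac dn}\sum_{j>r}\sigma_j(\Theta^*)+w^2\Big)\qquad\text{for all }r\ge1.
\]
\end{theorem}

When $\U=\emptyset$ we have $w=0$, and the theorem sharpens \eqref{eq:LN} for each fixed $\alpha$. When $\U=[d_1]$, it gives the rate $rd/n$ for matrices of rank $r$ with $w^2\lesssim rd/n$, although no link is known. The next result shows that neither $rd/n$ nor $w^2$ can be improved.

\begin{theorem}\label{thm:lower}
Take $\alpha=2$, $\kappa=10^{-3}$, $L=1$, $\beta=4$, $\U=[d_1]$ and uniform sampling. There are universal constants $c,C,C_0>0$ such that, if $2\le r\le\min(d_1,d_2/4)$ and $C_0/d_2\le w_0\le1$, then
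\[
c\min\Big\{1,\frac{rd}n+w_0^2\Big\}\le\inf_{\widetilde\Theta}\ \sup\ \E\fro{\widetilde\Theta-\Theta^*}^2\le C\min\Big\{1,\frac{rd}n+w_0^2\Big\}.
\]
The infimum is over all estimators. The supremum is over all models with $\operatorname{rank}\Theta^*\le r$ and $w\le w_0$.
\end{theorem}

The construction for the term $rd/n$ uses only the logistic link, so knowing the links would not reduce that term.

Theorem~\ref{thm:main} has no analogue for ratings with means $F_k(u_{k,l})$. If all users have the same scores, one can apply a smooth increasing transformation to these scores and absorb its inverse into the links. The ratings are unchanged, however regular the score distribution may be. Lu and Negahban showed that comparisons can do as well as ratings. With unknown links, comparisons can determine scores that ratings cannot.

\section{Proof of Main Results}\label{sec:proofs}

We show that the expected update moves every user toward her true scores, and that the nuclear norm step removes the fluctuation around this expectation.

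\subsection{Proof of Theorem~\ref{thm:main}}

Consider one round and condition on all earlier rounds. Let $\overline\Gamma$ be the expectation of $\Gamma$ given the first batch, and put $\overline\Theta=\Theta+\eta(\overline\Gamma+\mu\Xi)$.

Since $|\ip\Theta X|\le2\alpha$, the number $\ip\Theta X+5\alpha y$ encodes the pair $(\ip\Theta X,y)$. Let $\epsilon_k$ be the Kolmogorov distance between its law given user $k$ and its empirical law over that user's comparisons in the first batch. Set $\epsilon_k=1$ if there are none. The essential feature of our first lemma is that $\epsilon_k$ appears squared.

\begin{lemma}\label{lem:row}
The tuning constants can be chosen so that, for every $\Theta\in\Omega$ and every first batch, the score vectors $\bar v_k$ of $\overline\Theta$ satisfy
\[
|\bar v_k-u_k|^2\le\gamma^2|v_k-u_k|^2+C(\epsilon_k^2+w_k^2)\qquad\text{for all }k.
\]
\end{lemma}

The second lemma takes the place of the matrix Bernstein inequality, which would cost a logarithm.

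\begin{lemma}\label{lem:noise}
Let $Y_1,\dots,Y_N$ be i.i.d.\ random $d_1\times d_2$ matrices with $\|Y_i\|_1\le\sqrt{d_1d_2}$ and $\E\ip{Y_i}A^2\le\fro A^2$ for all $A$. For every integer $q\ge2d$, with probability at least $1-2e^{-q}$ there is a decomposition
\[
\frac1N\sum_{i=1}^NY_i-\E Y_1=Z_1+Z_2,\qquad\op{Z_1}\le30\sqrt{\frac qN},\qquad\|Z_2\|_1\le132\sqrt{d_1d_2}\,\frac qN .
\]
\end{lemma}

\paragraph{The first batch.}
Let $m_k$ be the number of comparisons of user $k$ in this batch, and call her \emph{light} if $m_k<N/(2\beta d_1)$. By the Chernoff bound for their total count, all users in a fixed set $J$ are light with probability at most $\exp(-N\,\#J/(8\beta d_1))$. There are at most $e^q$ sets $J$. So, except with probability $e^{-q}$, the fraction of light users is at most $16\beta q/N$.

The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} states that the Kolmogorov distance for $m$ independent draws exceeds $t$ with probability at most $2e^{-2mt^2}$. Given which user makes each comparison, the $\epsilon_k$ are independent, and this inequality gives $\E e^{m_k\epsilon_k^2}\le3$. Hence $\sum_km_k\epsilon_k^2\le3q$ except with probability $e^{-q}$. On both events, $d_1^{-1}\sum_k\epsilon_k^2\le22\beta q/N$. Averaging Lemma~\ref{lem:row} over users gives
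\begin{equation}\label{eq:mean}
\fro{\overline\Theta-\Theta^*}\le\gamma\fro{\Theta-\Theta^*}+C\big(\sqrt{q/N}+w\big).
\end{equation}

\paragraph{The second batch.}
The class $\mathcal G$ is closed under adding constants, so least squares residuals sum to zero. Each $G_k$ therefore takes a value in $[0,1]$ somewhere in $[-2\alpha,2\alpha]$, and $|y-G_k|\le1+8L\alpha$ on that interval. Consequently, given the first batch, the matrices \eqref{eq:summand} divided by $B$ satisfy the hypotheses of Lemma~\ref{lem:noise}. Except with probability $2e^{-q}$, the matrix $Z=\eta(\Gamma-\overline\Gamma)$ thus satisfies
\begin{equation}\label{eq:Z}
\ip Z\Delta\le\lambda\nuc\Delta+Cq/N\qquad\text{whenever }\|\Delta\|_\infty\le2\alpha/\sqrt{d_1d_2}.
\end{equation}

Take $\Delta=\prox(\Theta^*+Z)-\Theta^*$. Comparison with $\Theta^*$ in the definition of $\prox$ gives
\[
\tfrac12\fro\Delta^2\le\ip Z\Delta+\lambda\big(\nuc{\Theta^*}-\nuc{\Theta^*+\Delta}\big).
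\]
We use the standard decomposition of \cite{NW}. Obtain $\Delta''$ by projecting $\Delta$, on both sides, off the top $r$ singular vectors of $\Theta^*$, and put $\Delta'=\Delta-\Delta''$. Then $\nuc{\Delta'}\le\sqrt{2r}\fro\Delta$ and
\[
\nuc{\Theta^*}-\nuc{\Theta^*+\Delta}\le\nuc{\Delta'}-\nuc{\Delta''}+2\tau_r .
\]
Together with \eqref{eq:Z}, this gives $\frac12\fro\Delta^2\le2\lambda\sqrt{2r}\fro\Delta+2\lambda\tau_r+Cq/N$. Therefore $\fro\Delta^2\lesssim rq/N+\sqrt{q/N}\,\tau_r$.

Proximal maps are nonexpansive and $\Theta^+=\prox(\overline\Theta+Z)$, so $\fro{\Theta^+-\Theta^*}\le\fro{\overline\Theta-\Theta^*}+\fro\Delta$. By \eqref{eq:mean}, with probability at least $1-4e^{-q}$ and for all $r\ge1$,
\begin{equation}\label{eq:round}
\fro{\Theta^+-\Theta^*}\le\gamma\fro{\Theta-\Theta^*}+C\Big(\frac{rq}N+\sqrt{\frac qN}\,\tau_r+w^2\Big)^{1/2}.
\end{equation}

\paragraph{All rounds.}
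The failure probabilities sum to at most $4\sum_{s\ge0}e^{-2d-s}\le7e^{-2d}$. Let $\mathcal E^2=rd/n+\sqrt{d/n}\,\tau_r+w^2$, and let $T\ge0$ be the number of rounds. We have $q_s/N_s\lesssim(1+s)\gamma^{-s}d/n$ for $s<T$. Also $\gamma^T\lesssim1/n$, because $N_T=0$. Round $s$ is followed by $s$ further rounds, so \eqref{eq:round} yields
\[
\fro{\widehat\Theta-\Theta^*}\le\gamma^T\alpha+C\mathcal E\sum_{s\ge0}\gamma^{s/2}\sqrt{1+s}\lesssim\mathcal E .
\]
This proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:row}}

We need a stability property of Cauchy's functional equation. It is related to the projection inequalities of Johnson and Barron~\cite{JB}, and is proved in Section~\ref{sec:rigid}.

\begin{lemma}\label{lem:rigid}
Let $(A,S)$ and $(A',S')$ be i.i.d.\ pairs of real random variables, where $A$ is bounded and $S$ has a regular density. Then
\[
\min_{t\in\R}\|A-A'-t(S-S')\|\le C\,\big\|A-A'-\E[A-A'\mid S-S']\big\|,
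\]
where $C$ depends only on $\beta$.
\end{lemma}

Fix a user and drop the index $k$; in this subsection $w$ means $w_k$. Expectations refer to a fresh pair $l,j$ drawn for this user, with $G$ held fixed. For $a\in\R^{d_2}$ write
\[
\partial a=a_l-a_j,\qquad\partial_\omega a=\omega(v_j)a_l-\omega(v_l)a_j .
\]
Both have $L^2$ norm $\lesssim|a|$, and $\|\partial a\|\gtrsim|a|$ when the entries of $a$ sum to zero. Define the residual $R$ and the vector $g$ by
\[
R=F(\partial u)-G(\partial v),\qquad\langle g,a\rangle=\E[R\,\partial_\omega a]\quad\text{for all }a.
\]
Then $\bar v=v+\eta p$, where $p=d_1\pi_kg+\mu\xi$. Put $\delta=|u-v|$ and $\zeta=\epsilon+w$. It suffices to choose $b$ and $\mu$ so that
\begin{equation}\label{eq:goal}
\langle p,u-v\rangle\ge c\delta^2-C\zeta^2,\qquad|p|\le C(\delta+\zeta).
\end{equation}
Indeed, \eqref{eq:goal} gives $|\bar v-u|^2\le(1-2c\eta+2C^2\eta^2)\delta^2+(2C\eta+2C^2\eta^2)\zeta^2$, and a small $\eta$ proves the lemma.

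If the link is known, then $\langle g,u-v\rangle\ge\kappa\|\partial(u-v)\|^2\gtrsim\delta^2$ and $|g|\lesssim\|R\|\lesssim\delta$, so \eqref{eq:goal} holds. From now on $k\in\U$.

\paragraph{Reduction to the angular error.}
Let $\theta=|v^\circ-u|$. Until $b$ is fixed, constants written $C_b$ may depend on it and all other constants may not. We shall prove that
\begin{equation}\label{eq:key}
\langle g,u-v\rangle\ge c_1\theta^2-C_1\sqrt b\,\delta^2-C_b\zeta^2,\qquad|g|\le C_b(\delta+\zeta).
\end{equation}
This implies \eqref{eq:goal}. To see this, note that $\xi=(u-v)+(v^\circ-u)$, so $\langle\xi,u-v\rangle\ge(\delta^2-\theta^2)/2$. Also $|\xi|=\big|1-|v|\big|\le\delta$. Take $\mu=2c_1/\beta$, and take $b$ small enough that $\beta C_1\sqrt b\le c_1/(2\beta)$. Then $\langle p,u-v\rangle\ge c_1\delta^2/(2\beta)-\beta C_b\zeta^2$.

The quantities $|g|,\delta,\theta$ are bounded by constants. By enlarging $C_b$, we may therefore assume in proving \eqref{eq:key} that $\zeta$ is below any chosen positive threshold depending on $b$. In particular, the user occurs in the first batch.

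\paragraph{Two consequences of least squares.}
For every $\widetilde G\in\mathcal G$, optimality of $G$ implies that the empirical mean of
\[
(y-G(\partial v))\,(\widetilde G-G)(\partial v)
\]
is nonpositive. For the two choices of $\widetilde G$ below, this expression is a function of $\partial v+5\alpha y$ with total variation at most $C$. Its empirical and true means thus differ by at most $C\epsilon$. This bound is deterministic, so it applies although $G$ depends on the batch. Hence
\begin{equation}\label{eq:kkt}
\E\big[R\,(\widetilde G-G)(\partial v)\big]\le C\epsilon .
\end{equation}

The first choice gives the usual Isotron inequality \cite{KKKS,HTY}. Take $\widetilde G(t)=G(t)+\kappa\big(t-F^{-1}(G(t))\big)$. Each of its difference quotients has the form $(1-\kappa/m')m+(\kappa/m')m'$, with $m\in[\kappa/2,2L]$ and $m'\in[\kappa,L]$. Thus $\widetilde G\in\mathcal G$. Pointwise, $R\,\big(\partial u-F^{-1}(G(\partial v))\big)\ge R^2/L$. Combining this with \eqref{eq:kkt} gives
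\begin{equation}\label{eq:iso}
\E[R\,\partial(u-v)]\ge\|R\|^2/L-C\epsilon .
\end{equation}

The second choice uses the extra room in $\mathcal G$. Let $\|\varphi\|_{BL}$ be the sum of the supremum norm and the Lipschitz constant of $\varphi$. If $\|\varphi\|_{BL}\le\kappa/2$, then $\widetilde G=F+\varphi$ lies in $\mathcal G$. Since $\|F(\partial u)-F(\partial v)\|\lesssim\delta$, inequality \eqref{eq:kkt} gives
\[
\|R\|^2+\E[R\,\varphi(\partial v)]\le C\delta\|R\|+C\epsilon .
\]
Taking $\varphi=0$, and then using both signs and rescaling, we obtain for every bounded Lipschitz $\varphi$
\begin{equation}\label{eq:cal}
\|R\|^2\lesssim\delta^2+\epsilon,\qquad\big|\E[R\,\varphi(\partial v)]\big|\lesssim(\delta^2+\epsilon)\|\varphi\|_{BL}.
\end{equation}
The Cauchy--Schwarz inequality alone would give only $\sqrt{\delta^2+\epsilon}$ in the second bound.

\paragraph{A continuous version of the scores.}
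Enlarge the probability space so that $(l,S)$ and $(j,S')$ are i.i.d., $S$ has the regular density $f$, and $\|S-u_l\|=w$. Put
\[
x=S-S',\qquad M=\E[\partial v\mid x],\qquad t_*=\E[x\,\partial v]/\E x^2 .
\]
Then $\|x-\partial u\|\le2w$. As $f\le\beta$, we have $\E x^2\gtrsim1$ and so $|t_*|\lesssim1$. Lemma~\ref{lem:rigid} with $A=v_l$ gives
\[
|v-t_*u|\lesssim\|\partial v-t_*\partial u\|\lesssim\|\partial v-M\|+w .
\]
When $t_*>0$ we have $\theta\le2|v-t_*u|/t_*$, and hence
\begin{equation}\label{eq:angle}
\theta\lesssim\big(\|\partial v-M\|+w\big)/t_* .
\end{equation}

\medskip\noindent\textbf{Case 1: $\epsilon\le b\delta^2$.}
By \eqref{eq:cal}, $|g|\lesssim\|R\|\lesssim\delta$. The choice of ramps gives $\E[1-\omega(v_l)]\le6\beta^3b$. Since $l$ and $j$ are independent, $\|\partial_\omega a-\partial a\|\lesssim\sqrt b\,|a|$. Thus \eqref{eq:iso} yields
\[
\langle g,u-v\rangle\ge\|R\|^2/L-C\sqrt b\,\delta^2 .
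\]
It remains to show that $\theta\lesssim\|R\|+w$. The function $\phi=G^{-1}\circ F$ has slopes in $[\kappa/(2L),2L/\kappa]$, and $\|\partial v-\phi(x)\|\lesssim\|R\|+w$. Conditional expectation is an orthogonal projection, so the same bound holds for $\|\partial v-M\|$. Since $\E x=0$, we have $\E[x\phi(x)]\ge\frac\kappa{2L}\E x^2$. Therefore
\[
t_*\ge\frac\kappa{2L}-C(\|R\|+w).
\]
If $t_*\ge\kappa/(4L)$, the required bound follows from \eqref{eq:angle}. Otherwise $\|R\|+w\gtrsim1$, and it follows from $\theta\le2$. This proves \eqref{eq:key} in Case~1.

\medskip\noindent\textbf{Case 2: $\epsilon>b\delta^2$.}
Now \eqref{eq:cal} gives $\|R\|(\delta+w)\le C_b\zeta$. Since $\|x-\partial v\|\lesssim\delta+w$, it also gives
\begin{equation}\label{eq:cal2}
\big|\E[R\,\varphi(x)]\big|\le C_b\,\zeta\,\|\varphi\|_{BL}.
\end{equation}
As $\delta^2<\zeta/b$ and $\zeta$ is small, we may assume that $\|v_l-S\|\le\beta b^2$ and $t_*\ge1/2$.

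We first locate the support of $\omega$. For either ramp, one minus its value at $v_l$ has expectation in $[3\beta b,3\beta^3b]$. The ramps are $1/b$-Lipschitz, so at $S$ this expectation lies in $[2\beta b,4\beta^3b]$. In particular $\Prob(S>t_+-b)\ge2\beta b$. Since $f\le\beta$, this forces $t_+\le\sup I-b$. Likewise $t_-\ge\inf I+b$. By \eqref{eq:regular}, the product $\tilde f=\omega f$ is therefore $2\beta/b$-Lipschitz on $\R$, and it is supported in $[\inf I+b,\sup I-b]$.

Put $\partial_*a=\omega(S')a_l-\omega(S)a_j$. Independence of the two items gives
\begin{equation}\label{eq:swap}
\|\partial_\omega a-\partial_*a\|\le C_b(\delta+w)|a|,\qquad\|\partial_*a-\partial a\|\lesssim\sqrt b\,|a| .
\end{equation}

We claim that for every $a\in\R^{d_2}$,
\begin{equation}\label{eq:smooth}
\E[\partial_*a\mid x]=\chi_a(x)\quad\text{for a function $\chi_a$ with}\quad\|\chi_a\|_{BL}\le C_b|a| .
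\end{equation}
Let $\nu(s)=\int f(t)f(t-s)\,dt$ be the density of $x$. Integrating over the opponent's score shows that
\[
\chi_a(s)\,\nu(s)=\E\big[a_l\{\tilde f(S-s)-\tilde f(S+s)\}\big].
\]
The right side has $BL$ norm at most $C_b|a|$ and vanishes for $|s|\ge|I|-b$. The density $\nu$ is $\beta^2$-Lipschitz, because both the supremum and the total variation of $f$ are at most $\beta$. For $|s|\le|I|-b$, the interval $I\cap(I+s)$ has length at least $b$. Integrating over its middle half gives $\nu(s)\ge\frac b2(b/4\beta)^{2\beta}$. Dividing by $\nu$ on this range, and setting $\chi_a=0$ outside it, proves \eqref{eq:smooth}.

Let $Q$ be the orthogonal projection $QW=W-\E[W\mid x]$, so that $\partial_*a=\chi_a(x)+Q\partial_*a$. By \eqref{eq:cal2}, \eqref{eq:smooth} and the first bound in \eqref{eq:swap},
\[
\big|\langle g,a\rangle-\E[R\,Q\partial_*a]\big|\le C_b\zeta|a| .
\]
Next write
\[
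R=D+\big(F(x)-G(M)\big)+\big(F(\partial u)-F(x)\big),\qquad D=G(M)-G(\partial v).
\]
The middle term contains the error of the fitted link. It is a function of $x$, so it is orthogonal to $Q\partial_*a$ and drops out exactly. The last term has norm $\lesssim w$. Also $\|D\|\le2L\|\partial v-x\|\lesssim\delta+w$. With the second bound in \eqref{eq:swap}, we conclude that
\begin{equation}\label{eq:expansion}
\big|\langle g,a\rangle-\E[D\,Q\partial a]\big|\le\big(C\sqrt b\,\delta+C_b\zeta\big)|a|\qquad\text{for all }a.
\end{equation}

This gives the bound on $|g|$ in \eqref{eq:key}. For the other bound take $a=u-v$, so that $Q\partial a=(M-\partial v)+Q(\partial u-x)$. The slopes of $G$ are at least $\kappa/2$, and hence
\[
\E[D\,Q\partial a]\ge\frac\kappa2\|M-\partial v\|^2-C(\delta+w)w\ge c\theta^2-C(\delta+w)w,
\]
where the last step uses \eqref{eq:angle} and $t_*\ge1/2$. Insert this in \eqref{eq:expansion} and use $C_b\zeta\delta\le\sqrt b\,\delta^2+C_b^2\zeta^2/\sqrt b$. This proves \eqref{eq:key} in Case~2, and with it the lemma. \qed

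\subsection{Proof of Lemma~\ref{lem:rigid}}\label{sec:rigid}

After an affine change of $S$, we may assume that $I=(-1,1)$ and that $f\ge c$ on $[-0.6,0.6]$, with $c$ depending only on $\beta$. Choose bounded functions $a$ and $\phi$ with $a(S)=\E[A\mid S]$ and $\phi(S-S')=\E[A-A'\mid S-S']$. Put
\[
e(s,t)=a(s)-a(t)-\phi(s-t).
\]
Let $\Upsilon$ be the norm on the right side of the lemma. By orthogonality, $\Upsilon^2=2\|A-a(S)\|^2+\|e(S,S')\|^2$. It therefore suffices to show that $a(S)$ is within $C\Upsilon$ of an affine function of $S$ in $L^2$.

Fix a smooth even probability density $h$ supported in $[-0.1,0.1]$. Let $H=h*h$ and $\Phi=\phi*H$, so that
\[
\Phi(s_0-t_0)=\iint\phi(s-t)\,h(s-s_0)\,h(t-t_0)\,ds\,dt .
\]
Differentiate once in $s_0$ and once in $t_0$. Since $\int h'=0$, functions of $s$ alone or of $t$ alone contribute nothing, and
\[
\Phi''(s_0-t_0)=\iint e(s,t)\,h'(s-s_0)\,h'(t-t_0)\,ds\,dt .
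\]
For $|z|\le1$ take $s_0=z/2$ and $t_0=-z/2$. The integrand is then supported in $[-0.6,0.6]^2$, so the Cauchy--Schwarz inequality gives $|\Phi''(z)|\le C\Upsilon$. Thus $\Phi$ is uniformly within $C\Upsilon$ of an affine function on $I$. Finally,
\[
a(s)=\Phi(s)+\int a(t)H(t)\,dt+\int e(s,t)H(t)\,dt .
\]
The middle term is constant. The last has norm at most $C\Upsilon$ in $L^2(f)$, by Jensen's inequality and $H\le Cf$. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

We process the matrices in order and discard those that would disturb a spectral potential too much. The potential comes from the barrier method of \cite{BSS}, in the form used in \cite{ALO}. For a symmetric $q\times q$ matrix $M$ let
\[
\Psi(M)=\min_{t>\lambda_{\max}(M)}\big\{t+\tr(tI_q-M)^{-1}\big\}.
\]
Then $\Psi(M)\ge\lambda_{\max}(M)$ and $\Psi(0)=2\sqrt q$. At the minimizer, $P=(tI_q-M)^{-1}$ satisfies $\tr P^2=1$, and so $\tr P\le\sqrt q$.

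Let $H_i$ be the matrix $(2N)^{-1/2}\left(\begin{smallmatrix}0&Y_i\\Y_i^T&0\end{smallmatrix}\right)$, padded with zeros to size $q\times q$. Then $\E\ip{H_i}A^2\le\fro A^2/N$ for all $A$. Start from $M_0=0$. At step $i$, let $P$ be associated with $M_{i-1}$, and let $\E_i$ denote expectation given $Y_1,\dots,Y_{i-1}$. Define a Euclidean norm on symmetric matrices by
\[
\mathcal N(H)^2=q\,(\tr P^2H)^2+\sqrt q\,\tr(P^2HPH)+\tr(PHPH).
\]
Computing in an eigenbasis of $P$, we find
\[
\E_i\,\mathcal N(H_i)^2\le\frac{q\tr P^4+\sqrt q\,\tr P^2\,\tr P+(\tr P)^2}{N}\le\frac{3q}N .
\]
Let $\iota_i$ be the indicator of $\mathcal N(H_i)\le1/4$, so that $\E_i(1-\iota_i)\le48q/N$. Put $\bar H_i=\iota_iH_i-\E_i[\iota_iH_i]$ and $M_i=M_{i-1}+\bar H_i$. Then $\mathcal N(\bar H_i)\le1/2$ and $\E_i\,\mathcal N(\bar H_i)^2\le3q/N$.

In particular $\op{P^{1/2}\bar H_iP^{1/2}}\le1/2$. Keep the same $t$ in the definition of $\Psi$, and use $(1-z)^{-1}\le1+z+2z^2$ for $|z|\le1/2$. This gives
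\[
\sqrt q\,\big(\Psi(M_i)-\Psi(M_{i-1})\big)\le V_i:=\sqrt q\,\big(\tr P^2\bar H_i+2\tr(P^2\bar H_iP\bar H_i)\big).
\]
We have $|V_i|\le2\mathcal N(\bar H_i)\le1$. Since $\E_i\bar H_i=0$, we also have $\E_iV_i\le6q/N$. Hence $\E_ie^{V_i}\le1+\E_iV_i+\E_iV_i^2\le e^{18q/N}$. By Markov's inequality, except with probability $e^{-q}$ we have $\sum_iV_i\le19q$, and then $\lambda_{\max}(M_N)\le21\sqrt q$. On this event
\[
Z_1=\frac1N\sum_i\big(\iota_iY_i-\E_i[\iota_iY_i]\big)\quad\text{satisfies}\quad\op{Z_1}=\sqrt{2/N}\,\lambda_{\max}(M_N)\le30\sqrt{q/N}.
\]

Similarly $\E_ie^{1-\iota_i}\le e^{83q/N}$, so $\sum_i(1-\iota_i)\le84q$ except with probability $e^{-q}$. Define $Z_2$ like $Z_1$, with $1-\iota_i$ in place of $\iota_i$. Then $\|Z_2\|_1\le(84+48)\sqrt{d_1d_2}\,q/N$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bound follows from Theorem~\ref{thm:main}, since the loss of $\widehat\Theta$ is bounded and $e^{-2d}\lesssim d_2^{-2}\lesssim w_0^2$.

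For the lower bounds, let $\varsigma=\sqrt{12/(d_2^2-1)}$ and $z_j=\varsigma\,(j-(d_2+1)/2)$. The vector $z$ is centered, with $|z|=1$ and $\|z\|_\infty\le\sqrt3$. Its empirical law is within Wasserstein distance $\varsigma$ of the uniform density on a centered interval of length $d_2\varsigma\in[\sqrt{12},4]$. That density is regular for $\beta=4$, and $\varsigma\le w_0$ if $C_0\ge4$. Write $\Lambda$ for the logistic function.

\paragraph{The term $w_0^2$.}
Choose an integer $h\ge1$ such that $t=2h\varsigma$ lies in $[c'w_0/2,c'w_0]$, where $c'$ is a small universal constant. This is possible if $C_0$ is large. For $\vartheta\in\{1/4,1/3\}$, consider the vector with entries
\[
t\Big(\Big\lfloor\frac{j-1}{2h}\Big\rfloor+\vartheta\,(j\bmod2)\Big),\qquad j\in[d_2].
\]
Center it, and write the result as $\rho_\vartheta u^\vartheta$ with $\rho_\vartheta>0$ and $|u^\vartheta|=1$. The centered vector is entrywise within $2t$ of $z$. Hence $\rho_\vartheta=1+O(t)$ and $\|u^\vartheta-z\|_\infty=O(t)$. For small $c'$, giving every user the scores $u^\vartheta$ therefore defines a rank-one matrix in $\Omega$ with $w\le w_0$.

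Let $\phi$ be the piecewise linear function that fixes $t\mathbb Z$ and maps $t(i\pm1/4)$ to $t(i\pm1/3)$ for every integer $i$. Its slopes lie in $[2/3,4/3]$. It maps each difference of two entries of $\rho_{1/4}u^{1/4}$ to the corresponding difference for $\rho_{1/3}u^{1/3}$. Thus the scores $u^{1/4}$ with link $\Lambda(\phi(\rho_{1/4}\,\cdot))$ give the same law of the data as the scores $u^{1/3}$ with link $\Lambda(\rho_{1/3}\,\cdot)$. For small $c'$, both links have slopes in $[10^{-3},1]$ on $[-4,4]$.

Under $u^\vartheta$, the scores of items $2i-1$ and $2i$ differ by $\vartheta t/\rho_\vartheta$ for every $i$. Hence $|u^{1/4}-u^{1/3}|\gtrsim t$. Every estimator therefore has risk $\gtrsim w_0^2$ under one of the two models.

\paragraph{The term $rd/n$.}
Give every user the link $\Lambda$. Let $(a,a')=(d_1,r-1)$ if $d_1\ge d_2$, and $(a,a')=(r-1,\lceil d_2/4\rceil)$ otherwise. Then $K=aa'\ge rd/8$. If $K/n<\varsigma^2$, then $rd/n\lesssim w_0^2$ and we are done. Otherwise let $h$ be the largest integer with $1\le h\le d_2/2$ and $(h\varsigma)^2\le K/n$. Then $(h\varsigma)^2\gtrsim\min\{1,K/n\}$.

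Form $m=h\lfloor d_2/(2h)\rfloor\ge d_2/4$ disjoint pairs of items of the form $(j,j+h)$. Choose $a'$ disjoint groups of $\lfloor m/a'\rfloor$ pairs, and $a$ disjoint groups of $\lfloor d_1/a\rfloor$ users. Start with scores $z$ for everyone. For each user group and each group of pairs, let one bit decide whether these users exchange the two scores within these pairs. In each of the resulting $2^K$ matrices, every score vector is a permutation of $z$, so $w\le w_0$. The rank is at most $1+\min(a,a')\le r$.

The squared Frobenius distance between two of these matrices is their Hamming distance times a fixed number $D_0$, with $(h\varsigma)^2/(8K)\le D_0\le(h\varsigma)^2/K$. The Kullback--Leibler divergence between Bernoulli laws with means $\Lambda(s)$ and $\Lambda(s')$ is at most $(s-s')^2/8$. Also $\E\ip\Delta X^2=2\fro\Delta^2$ when the rows of $\Delta$ are centered. So the data laws for two neighboring bit patterns have divergence at most $nD_0/4\le1/4$. Assouad's lemma \cite[Theorem~2.12]{Tsy} now gives a risk of at least $cKD_0\gtrsim\min\{1,rd/n\}$. \qed

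\section{Discussion}

The rate $rd/n$ in collaborative ranking does not depend on the BTL model, or on users sharing any choice model. When the links are unknown, the only additional term is $w^2$. It reflects a failure of identifiability for discrete scores, which no amount of data can repair.

We have not optimized the constant in Theorem~\ref{thm:main}, and we claim no improvement on \cite{LN} in the dependence on $\alpha$. The procedure keeps the entrywise constraint of that paper and needs bounds on $\kappa$, $L$ and $\beta$. We have not evaluated it numerically. It remains open to choose the tuning constants from the data, to avoid splitting the sample, and to treat designs in which the two compared items are not drawn independently.

\end{document}
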